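\documentclass[12pt,a4paper]{amsart}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{tikz}
\usepackage{hyperref}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\II}{\mathbb{I}}
\newcommand{\vA}{\mathcal{A}}
\newcommand{\vB}{\mathcal{B}}
\newcommand{\vC}{\mathcal{C}}
\newcommand{\vD}{\mathcal{D}}
\newcommand{\vE}{\mathcal{E}}
\newcommand{\vF}{\mathcal{F}}
\newcommand{\vG}{\mathcal{G}}
\newcommand{\vH}{\mathcal{H}}

\title[A short proof of the hexagon theorem for copula asymmetries]{A short proof of the hexagon theorem for non-exchangeability and radial asymmetry of bivariate copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kokol Bukov\v{s}ek, Ko\v{s}ir, Moj\v{s}kerc and Omladi\v{c} showed that the pairs formed by the radial asymmetry and the non-exchangeability of a bivariate copula, both measured in the supremum norm, fill a non-convex hexagon. We give a short, self-contained proof of their theorem. Two of the three slanted edges come from the same Lipschitz estimate, and the third needs only two cases. The whole hexagon is then realized by convex combinations of a few matrices of orders five and six.
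\end{abstract}

\maketitle

\section{Introduction} \label{sec:intro}

A bivariate copula $C$ is the joint distribution function of two random variables $U,V$ that are uniform on $\II=[0,1]$. The pairs $(V,U)$ and $(1-U,1-V)$ have the copulas
\[
C^T(u,v)=C(v,u)\qquad\text{and}\qquad \widehat C(u,v)=u+v-1+C(1-u,1-v).
\]
One calls $C$ \emph{exchangeable} if $C=C^T$ and \emph{radially symmetric} if $C=\widehat C$. The failure of these symmetries is measured by the \emph{non-exchangeability} and the \emph{radial asymmetry},
\[
\mu_T(C)=\max_{\II^2}|C-C^T|\qquad\text{and}\qquad \mu_R(C)=\max_{\II^2}|C-\widehat C|.
\]

The sharp bound $\mu_T\le\frac13$ is due to Klement and Mesiar \cite{KM} and to Nelsen \cite{Ne07}. Measures of radial asymmetry are treated in \cite{DDU}, and the action of the symmetries of the square on copulas in \cite{FS}. Kokol Bukov\v{s}ek, Ko\v{s}ir, Moj\v{s}kerc and Omladi\v{c} \cite{KKMO} recently proved that the joint range
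\[
\Omega_{R,T}=\{(\mu_R(C),\mu_T(C)) : C\text{ is a bivariate copula}\}
\]
is the hexagon shown in Figure~\ref{fig:hex}. Theirs is the only earlier proof we know of. It establishes three inequalities separately, two of them by cutting the square into eight and seven regions. It then realizes four edges by four one-parameter families of copulas, and computing the asymmetries of two of these families takes another eight and five cases.

We shorten both halves of the proof. For the bounds, we observe that the inequalities $4\mu_T\le1+\mu_R$ and $4\mu_R\le1+\mu_T$ come from one estimate, applied where $\mu_T$ or $\mu_R$ is attained. The second of them requires $\mu_R$ to be attained in an off-diagonal quarter of the square. Otherwise $\mu_R+\mu_T\le\frac12$, which we prove by contradiction in two cases. For the realizations, we average the mass matrices of checkerboard copulas and let the grid move with the matrix. Both asymmetries are convex functions of the matrix, and this reduces the problem to finitely many examples. These are so small that integrality and symmetry give all but one of the required upper estimates, and the last follows from the bounds.

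Several ingredients are borrowed. Estimates \eqref{eq:frechet}--\eqref{eq:R} below are known, see \cite{KM,Ne07} and \cite[Proposition 2.3]{KKMO}. Estimate \eqref{eq:TR} is implicit in the proof of \cite[Proposition 4.1]{KKMO}, and the two computations in our Proposition~\ref{pr:corner} correspond to Cases II and V of \cite[Proposition 4.3]{KKMO}. Most of our matrices are discrete versions of shuffles defined in \cite{KKMO}, in two instances at a parameter value not used there. Checkerboard copulas are the bilinear extensions familiar from the proof of Sklar's theorem \cite[Section 2.3]{Nels}, and averaging them on a moving grid is an instance of the distorted mixtures of Li, Yuen and Yang \cite{LYY}. Apart from the textbook facts recalled in Section~\ref{sec:prelim}, everything we use is proved here.

Section~\ref{sec:main} contains the statement and two lemmas. The two inclusions are proved in Sections~\ref{sec:bounds} and~\ref{sec:realization}, and Section~\ref{sec:concluding} records two by-products.

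\section{Preliminaries} \label{sec:prelim}

Every copula is non-decreasing and $1$-Lipschitz in each variable, and lies between $W(u,v)=\max\{0,u+v-1\}$ and $M(u,v)=\min\{u,v\}$, see \cite[Section 2.2]{Nels}. We write
\[
T_C=C-C^T\qquad\text{and}\qquad R_C=C-\widehat C,
\]
and drop the subscript when $C$ is understood. The definitions give
\begin{align}
T_C(v,u)&=-T_C(u,v), & R_C(1-u,1-v)&=-R_C(u,v), \label{eq:odd}\\
T_{\widehat C}(u,v)&=T_C(1-u,1-v), & R_{\widehat C}(u,v)&=-R_C(u,v), \label{eq:hat}\\
T_{C^T}(u,v)&=-T_C(u,v), & R_{C^T}(v,u)&=R_C(u,v). \label{eq:transpose}
\end{align}

For an $n\times n$ matrix $P=(p_{ij})$, let $P^T$ be its transpose, let $\widehat P=(p_{n+1-i,\,n+1-j})$, and put
\[
P[k,l]=\sum_{i\le k,\ j\le l}p_{ij}\qquad(0\le k,l\le n).
\]

\begin{definition}
A non-negative $n\times n$ matrix $P$ with total sum $1$ is \emph{admissible} if, for every $i$, its $i$th row and $i$th column have the same sum $w_i$, and $w_i=w_{n+1-i}$.
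\end{definition}

The admissible matrices of order $n$ form a convex set. Given such a matrix, put $x_k=w_1+\dots+w_k$, with $x_0=0$, and $J_i=[x_{i-1},x_i]$. Spread the mass $p_{ij}$ uniformly over the cell $J_i\times J_j$, noting that $p_{ij}=0$ if the cell is degenerate. The resulting measure has uniform marginals. Its distribution function is the \emph{checkerboard copula} $C_P$.

\section{The main result} \label{sec:main}

\begin{theorem}[{\cite[Theorem 3.1]{KKMO}}] \label{th:main}
The set $\Omega_{R,T}$ is the closed hexagonal region with consecutive vertices
\[
\vA(0,0),\quad \vB(\tfrac13,0),\quad \vC(\tfrac13,\tfrac16),\quad \vD(\tfrac3{10},\tfrac15),\quad \vE(\tfrac13,\tfrac13),\quad \vF(0,\tfrac14).
\]
\end{theorem}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.25cm,y=0.25cm]
\draw[->] (0,0)--(24,0) node[right]{$r=\mu_R$};
\draw[->] (0,0)--(0,21) node[above]{$t=\mu_T$};
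\filldraw[fill=black!10,thick] (0,0)--(20,0)--(20,10)--(18,12)--(20,20)--(0,15)--cycle;
\draw[dashed] (15,0)--(18,12);
\draw[dashed] (0,0)--(15,15)--(18,12);
\fill (0,0) circle (1.5pt) node[below left]{$\vA$};
\fill (20,0) circle (1.5pt) node[below]{$\vB$};
\fill (20,10) circle (1.5pt) node[right]{$\vC$};
\fill (18,12) circle (1.5pt) node[above right]{$\vD$};
\fill (20,20) circle (1.5pt) node[right]{$\vE$};
\fill (0,15) circle (1.5pt) node[left]{$\vF$};
\fill (15,0) circle (1.5pt) node[below]{$\vG$};
\fill (15,15) circle (1.5pt) node[above]{$\vH$};
\end{tikzpicture}
\caption{The hexagon, with the auxiliary points $\vG(\frac14,0)$ and $\vH(\frac14,\frac14)$.}
\label{fig:hex}
\end{figure}

The hexagon is what remains of the trapezoid $\vA\vB\vE\vF$ after removing the open wedge with apex $\vD$ whose sides pass through $\vC$ and $\vE$. It therefore consists of the points $(r,t)$ with $r,t\ge0$ such that
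\begin{equation} \label{eq:hexagon}
r\le\tfrac13,\qquad 4t\le1+r,\qquad\text{and}\qquad \bigl(\,4r\le1+t\ \text{ or }\ r+t\le\tfrac12\,\bigr).
\end{equation}
Theorem~\ref{th:main} is the conjunction of Theorems~\ref{th:bounds} and~\ref{th:realization}. We prepare one lemma for each.

\begin{lemma} \label{le:pointwise}
For every copula and every $(u,v)\in\II^2$,
\begin{align}
|T(u,v)|,\ |R(u,v)|&\le\min\{u,v,1-u,1-v\}, \label{eq:frechet}\\
|T(u,v)|&\le|u-v|, \label{eq:T}\\
|R(u,v)|&\le|u-\tfrac12|+|v-\tfrac12|, \label{eq:R}\\
|T(u,v)-R(u,v)|&\le|u+v-1|. \label{eq:TR}
\end{align}
\end{lemma}

\begin{proof}
The right-hand side of \eqref{eq:frechet} is $M-W$, which bounds the difference of any two copulas. The function $g(u,v)=C(u,v)-\frac{u+v}2$ is $\frac12$-Lipschitz in each variable, and
\[
T(u,v)=g(u,v)-g(v,u),\qquad R(u,v)=g(u,v)-g(1-u,1-v).
\]
Comparing the values of $g$ at each two of the points $(u,v)$, $(v,u)$ and $(1-u,1-v)$ gives \eqref{eq:T}, \eqref{eq:R} and \eqref{eq:TR}.
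\end{proof}

\begin{lemma} \label{le:grid}
For every admissible matrix $P$,
\[
R_{C_P}(x_k,x_l)=(P-\widehat P)[k,l],\qquad T_{C_P}(x_k,x_l)=(P-P^T)[k,l],
\]
and
\[
\mu_R(C_P)=\max_{k,l}\bigl|(P-\widehat P)[k,l]\bigr|,\qquad
\mu_T(C_P)=\max_{k,l}\bigl|(P-P^T)[k,l]\bigr|.
\]
In particular, for each order $n$, both asymmetries are convex functions of $P$.
\end{lemma}

\begin{proof}
The matrices $P$, $P^T$ and $\widehat P$ determine the same grid, and $u\mapsto1-u$ maps $J_i$ onto $J_{n+1-i}$. Hence $(C_P)^T=C_{P^T}$ and $\widehat{C_P}=C_{\widehat P}$. As $C_P(x_k,x_l)=P[k,l]$, the first two formulas follow. On each cell, $R_{C_P}$ and $T_{C_P}$ are affine in each variable, so their absolute values are largest at a corner. This proves the other two formulas, which express the asymmetries as maxima of linear functions of $P$.
\end{proof}

\section{The bounds} \label{sec:bounds}

The first proposition accounts for both of the edges $\vD\vE$ and $\vE\vF$.

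\begin{proposition} \label{pr:triangle}
Let $(u,v)\in\II^2$ and $s\le\min\{u,\,v-u,\,1-v\}$. Then $s\le\frac13$, and every copula satisfies
\[
|T(u,v)-R(u,v)|\le1-3s.
\]
\end{proposition}

\begin{proof}
The numbers $u-s$, $v-u-s$ and $1-v-s$ are non-negative and add up to $1-3s$. The first minus the third is $u+v-1$, so $|u+v-1|\le1-3s$. Now apply \eqref{eq:TR}.
\end{proof}

The second accounts for the edge $\vC\vD$.

\begin{proposition} \label{pr:corner}
For every copula $C$ and every $(a,b)\in[0,\frac12]^2$,
\[
|R(a,b)|+\mu_T(C)\le\tfrac12.
\]
\end{proposition}

\begin{proof}
Put $\rho=|R(a,b)|$ and $t=\mu_T(C)$. By \eqref{eq:hat}, passing to $\widehat C$ if necessary, we may assume $R(a,b)=\rho$. By \eqref{eq:odd} there are $u\le v$ with $|T(u,v)|=t$. By \eqref{eq:transpose}, passing to $C^T$ and exchanging $a$ with $b$ if necessary, we may also assume $T(u,v)=t$. Lemma~\ref{le:pointwise} gives
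\[
\rho\le\min\{a,\,b,\,1-a-b\}\qquad\text{and}\qquad t\le\min\{u,\,v-u,\,1-v\}.
\]
Suppose that $\rho+t>\frac12$. Then
\[
a\le1-2\rho<2t\le\min\{v,\,1-u\}.
\]

If $u\le\frac12$, the Lipschitz property and monotonicity give
\[
t\le u-C(v,u)\le\tfrac12-C(v,\tfrac12)\le\tfrac12-C(a,b)\le\tfrac12-\rho,
\]
a contradiction.

If $u>\frac12$, then $u\ge b$ and $v\ge u+t>1-\rho\ge1-b$. Hence $C(v,u)\ge C(a,b)$ and
\[
C(u,v)\le C(1-a,v)\le C(1-a,1-b)+v-(1-b)=\widehat C(a,b)+v-a.
\]
Subtracting, we get $t\le v-a-\rho\le1-t-2\rho$, again a contradiction.
\end{proof}

\begin{theorem} \label{th:bounds}
For every copula $C$, the pair $(r,t)=(\mu_R(C),\mu_T(C))$ satisfies \eqref{eq:hexagon}.
\end{theorem}

\begin{proof}
By \eqref{eq:odd} we can choose $(u,v)$ with $u\le v$ and $|T(u,v)|=t$, and $(a,b)$ with $a\le\frac12$ and $|R(a,b)|=r$. Lemma~\ref{le:pointwise} gives $t\le\min\{u,v-u,1-v\}$. Proposition~\ref{pr:triangle} with $s=t$ then yields $t-r\le1-3t$, that is, $4t\le1+r$.

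If $b\ge\frac12$, Lemma~\ref{le:pointwise} gives $r\le\min\{a,b-a,1-b\}$. Proposition~\ref{pr:triangle}, applied at $(a,b)$ with $s=r$, yields $r\le\frac13$ and $r-t\le1-3r$, that is, $4r\le1+t$.

If $b\le\frac12$, Lemma~\ref{le:pointwise} gives $r\le\min\{a,b,1-a-b\}\le\frac13$, and Proposition~\ref{pr:corner} yields $r+t\le\frac12$.
\end{proof}

\section{Realizations} \label{sec:realization}

We use admissible matrices of orders $5$ and $6$, and test each asymmetry at a single grid point. For $n=5$ put
\begin{align*}
\ell_R(P)&=(P-\widehat P)[1,3]=p_{11}+p_{12}+p_{13}-p_{53}-p_{54}-p_{55},\\
\ell_T(P)&=(P-P^T)[1,3]=p_{12}+p_{13}-p_{21}-p_{31},
\end{align*}
and for $n=6$ put
\begin{align*}
\ell_R(P)&=(P-\widehat P)[2,2]=\sum_{i,j\le2}p_{ij}-\sum_{i,j\ge5}p_{ij},\\
\ell_T(P)&=(P-P^T)[3,5]=\sum_{i\le3}\,(p_{i4}+p_{i5}-p_{4i}-p_{5i}).
\end{align*}
Call an admissible matrix \emph{tight} if $\mu_R(C_P)=\ell_R(P)$ and $\mu_T(C_P)=\ell_T(P)$, and let
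\[
K_n=\{(\ell_R(P),\ell_T(P)) : P\text{ is tight of order }n\}\subseteq\Omega_{R,T}.
\]

\begin{proposition} \label{pr:convex}
The sets $K_5$ and $K_6$ are convex.
\end{proposition}

\begin{proof}
By Lemma~\ref{le:grid}, the functions $\mu_R(C_P)-\ell_R(P)$ and $\mu_T(C_P)-\ell_T(P)$ are non-negative and convex in $P$. Their common zero set is therefore convex, and $K_n$ is its image under a linear map.
\end{proof}

\begin{proposition} \label{pr:vertices}
Let $\vG=(\frac14,0)$ and $\vH=(\frac14,\frac14)$. Then $\vA,\vG,\vE,\vF\in K_5$ and $\vA,\vB,\vC,\vH\in K_6$.
\end{proposition}

\begin{proof}
The identity matrix divided by $n$ satisfies $P=P^T=\widehat P$, so $\vA\in K_n$. For each of the other points, let $P$ have the entry $1/N$ at the $N$ positions $ij$ listed below, and zeros elsewhere.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|l|c|c|c|c}
\text{point}&n&\text{positions}&N&N\ell_R&N\ell_T&\text{symmetry}\\ \hline
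\vG&5&11,\ 25,\ 44,\ 52&4&1&0&P=P^T\\
\vE&5&13,\ 35,\ 51&3&1&1&\\
\vF&5&12,\ 25,\ 41,\ 54&4&0&1&P=\widehat P\\ \hline
\vB&6&11,\ 22,\ 35,\ 46,\ 53,\ 64&6&2&0&P=P^T\\
\vC&6&11,\ 22,\ 35,\ 46,\ 54,\ 63&6&2&1&\\
\vH&6&11,\ 34,\ 46,\ 63&4&1&1&
\end{array}
\]
Each list is the graph of a permutation of a set invariant under $i\mapsto n+1-i$, so $P$ is admissible. The columns $N\ell_R$ and $N\ell_T$ are read off from the definitions, and they show that $(\ell_R,\ell_T)$ is the stated point.

For tightness we need $\mu_R(C_P)\le\ell_R(P)$ and $\mu_T(C_P)\le\ell_T(P)$. Where the table has a zero, this follows from the symmetry in the last column. Next, \eqref{eq:hexagon} implies $\mu_R,\mu_T\le\frac13$, and $N\mu_R(C_P)$ and $N\mu_T(C_P)$ are integers by Lemma~\ref{le:grid}. So both are at most $\lfloor N/3\rfloor$. This settles every non-zero value in the two columns except $N\ell_T=1$ in the row $\vC$. In that row $x_2=\frac13$ and $R(\frac13,\frac13)=\ell_R(P)=\frac13$, so Proposition~\ref{pr:corner} gives $\mu_T(C_P)\le\frac16=\ell_T(P)$.
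\end{proof}

\begin{theorem} \label{th:realization}
Every point of the hexagon $\vA\vB\vC\vD\vE\vF$ equals $(\mu_R(C),\mu_T(C))$ for some copula $C$.
\end{theorem}

\begin{proof}
We have
\[
\vD=\tfrac25\vG+\tfrac35\vE=\tfrac25\vH+\tfrac35\vC.
\]
By Propositions~\ref{pr:convex} and~\ref{pr:vertices}, the set $K_5$ thus contains the quadrilateral $\vA\vD\vE\vF$, and $K_6$ contains the quadrilateral $\vA\vB\vC\vD$. These are the two pieces into which the diagonal $\vA\vD$ cuts the hexagon.
\end{proof}

This completes the proof of Theorem~\ref{th:main}.

\section{Concluding remarks} \label{sec:concluding}

The proof shows that every point of the hexagon is attained by an absolutely continuous copula, namely a checkerboard copula on a possibly non-uniform grid with at most $6\times6$ cells. Also, the bounds use only the boundary values of a copula, its monotonicity and the Lipschitz property. These properties characterize bivariate quasi-copulas \cite{GQRS}. They imply $W\le C\le M$ and are preserved by $C\mapsto C^T$ and $C\mapsto\widehat C$. Hence the range of $(\mu_R,\mu_T)$ over all bivariate quasi-copulas is the same hexagon.

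\end{document}
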